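\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ser}[1]{\langle #1\rangle}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\run}{run}
\DeclareMathOperator{\lp}{loop}

\title{Weighted Equivalence of Proper Nested Regular Expressions\\
with Intersection in Randomized Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under set semantics, containment and equivalence of nested regular expressions (NREs) are PSPACE-complete, and they become EXPSPACE-complete when intersection is added. We study equivalence under weighted semantics, in which an expression, including its nested tests, sums the weights of its matches. An expression is proper if no subexpression under a star has a match without edges. We show that weighted equivalence of proper NREs is in coRP, even with inverses and intersection. When tests can be named and reused, the problem is polynomial-time equivalent to identity testing for arithmetic circuits.
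\end{abstract}

\section{Introduction}

Many queries over graph data ask for more than the existence of a connection. They count connections, add up their weights, or record the edges that produced them. An optimizer that rewrites such a query has to preserve these quantities, and equivalence under set semantics does not guarantee this.

Nested regular expressions extend regular path queries with backward steps and with tests that branch off the main path \cite{PAG}. Reutter \cite{Reu} asked what these features cost in static analysis, and gave a PSPACE bound for containment, the same as for ordinary regular expressions. Nakamura \cite{Nak25} proved this bound for a larger language. Intersection does have a cost: it makes the problem EXPSPACE-complete \cite{BP,Nak17}.

For ordinary regular expressions, counting makes equivalence much easier. The problem becomes equivalence of weighted automata, which takes polynomial time \cite{Sch,Tze}. We ask whether this survives nesting and intersection:

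\begin{center}
\fbox{\begin{tabular}{ll}
Problem: & \textsc{WeightedEquivalence}\\
Input: & Proper NREs $R_1$ and $R_2$, possibly with intersection.\\
Question: & Is $\sem{R_1}_G=\sem{R_2}_G$ for every weighted graph database $G$?
\end{tabular}}
\end{center}

It does survive, if randomization is allowed. Let ACIT be the problem of deciding whether a circuit with gates $+,-,\times$ over variables and the constant $1$ computes the zero polynomial. ACIT is in coRP \cite{IM,ABKM}.

\begin{theorem}\label{thm:main}
Weighted equivalence of proper NREs with intersection reduces to ACIT in deterministic polynomial time, and is therefore in coRP. This holds even if tests and intersections can be named and reused. With named tests there is also a reduction in the other direction, which uses no star, inverse or intersection.
\end{theorem}

Properness cannot simply be dropped, since without it the problem is EXPSPACE-hard. A positive answer certifies equivalence over every commutative $\omega$-continuous semiring \cite{GKT}, and so under set, bag and minimum-cost semantics at once. The theorem can also be read as a result on matrix query languages such as those of \cite{BGVW}. It decides which identities hold in all dimensions between proper expressions built from sum, product, transpose, entrywise product, the diagonal matrix of row sums, and $(\mathrm{Id}-A)^{-1}$.

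The closest earlier results concern weighted automata on ordered trees and on nested words. Their equivalence is decidable \cite{Sei} and interreducible with ACIT \cite{KMOWW,MW}; see \cite{CS} for related results on homomorphism counts. Those results do not cover our problem. The matches of an NRE are unordered trees of unbounded degree. With intersection they are graphs of treewidth at most two \cite{CP}, and one graph can be parsed in many ways. Without recursion, bag and provenance equivalence amount to isomorphism of conjunctive queries and of their unions \cite{CV,Gre}, but a star produces an infinite union. To our knowledge, no randomized polynomial bound was known even for NREs without intersection.

Section~\ref{sec:trees} treats that case by a small counterexample property, and Section~\ref{sec:main} proves the general upper bound. The proof borrows three ideas: random interpretation \cite{GN}, reverse differentiation of circuits \cite{BS}, and the use of polynomial invariants to decide equivalence, as in \cite{SMK}. The main work is to show that the relevant invariants are reached after polynomially many steps, and that their zero set can be parametrized by a small circuit.

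\section{Preliminaries}

\subsection{Weighted graph databases and queries}

\noindent\textbf{Weighted graph databases.}
Let $\Sigma$ be a finite alphabet, and let $\Sigma^\pm=\Sigma\cup\{a^-\mid a\in\Sigma\}$. Elements of $\Sigma^\pm$ are called \emph{letters}. A \emph{weighted graph database} $G$ consists of a finite node set $V$ and a matrix $A_a\in[0,\infty)^{V\times V}$ for each $a\in\Sigma$.

\medskip\noindent\textbf{Expressions.}
NREs with intersection are given by
\[
R ::= \eps \mid a \mid a^- \mid R+R \mid R\cdot R \mid R^* \mid [R] \mid R\cap R .
\]
An expression denotes a matrix $\sem{R}_G$ over $[0,\infty]$, where $0\cdot\infty=0$. The expressions $\eps$, $a$ and $a^-$ denote the identity, $A_a$ and the transpose of $A_a$. The operators $+$, $\cdot$ and $\cap$ denote sum, matrix product and entrywise product. We put $\sem{R^*}_G=\sum_{k\ge0}\sem{R}_G^k$. The \emph{test} $[R]$ denotes the diagonal matrix of the row sums of $\sem{R}_G$. The nonzero entries of $\sem{R}_G$ are exactly the answers under set semantics. From now on, two expressions are \emph{equivalent} if they denote the same matrix for every $G$.

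\begin{example}
In a bibliographic database with weights $0$ and $1$, the expression $\mathtt{wrote}\cdot[\mathtt{cites}^-]\cdot\mathtt{wrote}^-$ gives, for two authors, the total number of citations of their joint papers. The expressions $[a]$ and $[a]\cdot[a]$ agree under set semantics but are not equivalent. The expressions $[(a\cdot b^*)\cap c]$ and $[a\cap(c\cdot(b^-)^*)]$ are equivalent, because they count the same cycles.
\end{example}

The expressions $\eps$ and $R^*$ are \emph{nullable}. A sum is nullable if one of its arguments is. A concatenation, intersection or test is nullable if all its arguments are. An expression is \emph{proper} if no star is applied to a nullable expression. Observe that the improper expressions $\eps^*\cdot R_1$ and $\eps^*\cdot R_2$ are equivalent exactly when $R_1$ and $R_2$ agree under set semantics. This gives the EXPSPACE-hardness mentioned above.

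An input may contain an acyclic list of definitions, each naming a test or an intersection. Its size is its total length. We do not allow names for other subexpressions, and the language has no universal relation.

\subsection{Patterns and series}

A \emph{pattern} is a finite $\Sigma$-labelled directed multigraph with a source $s$ and a target $t$, which is connected when directions are ignored. Patterns are taken up to isomorphism. A pattern is \emph{closed} if $s=t$, and \emph{open} otherwise. We write $1$ for the pattern without edges, and identify a letter with the corresponding open one-edge pattern.

The pattern $H\cdot K$, or $HK$, glues the target of $H$ to the source of $K$. The pattern $H\cap K$ glues source to source and target to target, and keeps parallel edges distinct. The pattern $H^-$ exchanges source and target. The pattern $[H]$ keeps the graph and makes the source also the target.

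A \emph{series} is a formal, possibly infinite, sum of patterns with complex coefficients. Its \emph{constant term} is the coefficient of $1$. There are finitely many patterns with a given number of edges, so the operations extend linearly in each argument to series. The star is defined on series without constant term. Thus every proper $R$ defines a series $\ser{R}$ with natural coefficients, whose constant term is nonzero exactly when $R$ is nullable. By induction on $R$,
\begin{equation}\label{eq:hom}
\sem{R}_G(u,v)=\sum_H \ser{R}_H
\sum_{\substack{h:V(H)\to V\\ h(s)=u,\ h(t)=v}}\
\prod_{(p,a,q)\text{ edge of }H}A_a(h(p),h(q)).
\end{equation}
The next proposition uses the counting argument of Lov\'asz \cite{Lov}, as in \cite{CV,Gre}.

\begin{proposition}\label{prop:series}
Proper expressions $R_1$ and $R_2$ are equivalent if and only if $\ser{R_1}=\ser{R_2}$.
\end{proposition}

\begin{proof}
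Equal series give equal values by \eqref{eq:hom}. For fixed $V$, the right side of \eqref{eq:hom} is a power series in the weights. By induction it converges near $0$, since the argument of every star vanishes at $0$. Equivalent expressions therefore have the same power series.

Suppose that $\ser{R_1}-\ser{R_2}$ contains a pattern with $k$ edges. Among these patterns choose $H$ with the most nodes. Take $V=V(H)$ and $(u,v)=(s,t)$, and consider the monomial formed by the edges of $H$. If a pattern $H'$ of the difference contributes to this monomial, then $H'$ has $k$ edges and maps onto $H$, bijectively on edges. By the choice of $H$, this map is an isomorphism. So only $H$ contributes, and the power series differ.
\end{proof}

Formula \eqref{eq:hom} holds over every commutative $\omega$-continuous semiring, so equivalent proper expressions agree over all of them. We can also settle the lower bound now.

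\begin{proposition}\label{prop:hard}
ACIT reduces in polynomial time to equivalence of expressions with named tests and without star, inverse or intersection.
\end{proposition}

\begin{proof}
Represent the $i$-th variable by $[a_i]$. Distinct monomials then give distinct closed patterns. Represent each gate by a pair $(P,N)$ of named tests whose series differ by the value of the gate. Use $([[a_i]+\eps],[\eps])$ for a variable and $([\eps+\eps],[\eps])$ for $1$. The sum and the product of $(P,N)$ and $(P',N')$ are
\[
([P+P'],[N+N'])\quad\text{and}\quad([PP'+NN'],[PN'+NP']),
\]
and negation exchanges the two tests. The circuit is zero exactly when the two tests at its output are equivalent.
\end{proof}

\section{Equivalence of NREs without intersection}\label{sec:trees}

Fix proper expressions $R_1,R_2$, and add a fresh symbol $\#$ to $\Sigma$. The map $H\mapsto[H\cdot\#]$ is injective on patterns without $\#$. It therefore suffices to compare the series of $[R_1\cdot\#]$ and $[R_2\cdot\#]$.

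\subsection{Nested automata}\label{sec:aut}

This construction allows intersection, since we use it again in Section~\ref{sec:main}. An \emph{atom} is $\eps$, a letter, a test or an intersection. Consider $R_1\cdot\#$, $R_2\cdot\#$, and every argument of a test or an intersection, counting named ones once. Each such $E$ is a regular expression over atoms. We translate it, in the manner of Thompson \cite{Tho}, into a \emph{component} with initial state $i(E)$ and final state $f(E)$:
\begin{itemize}
\item An atom gives one transition between two new states.
\item For $E_1\cdot E_2$, add an $\eps$-transition $f(E_1)\to i(E_2)$.
\item For $E_1+E_2$, add new states $i,f$ and $\eps$-transitions $i\to i(E_j)$ and $f(E_j)\to f$ for $j=1,2$.
\item For $E_1^*$, add new states $i,c,f$ and $\eps$-transitions $i\to c$, $c\to f$, $c\to i(E_1)$ and $f(E_1)\to c$.
\end{itemize}
The total number $n$ of states is linear in the input size. We order the components so that atoms refer only to earlier components.

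Let $M_{pq}$ be the series of the atom on the transition $p\to q$, or $0$ if there is no such transition. Every cycle traverses the whole body of some star. By properness, the transitions with nullable atoms therefore form no cycle. Hence $W=\sum_{k\ge0}M^k$ is a well-defined matrix of series. By induction on $E$, we have $W_{i(E),f(E)}=\ser{E}$.

\subsection{Small counterexamples}

\begin{theorem}\label{thm:small}
Let $R_1,R_2$ be proper and without intersection or inverse. If they are not equivalent, then they differ on a weighted graph database with at most $n+1$ nodes.
\end{theorem}

\begin{proof}
For a state $p$ in a component with final state $f$, let $d_p$ be the vector of row sums of the matrix that $W_{pf}$ denotes. Then $d_f$ is the all-ones vector, and for $p\ne f$,
\begin{equation}\label{eq:rows}
d_p(u)=\sum_{p\xrightarrow{\eps}q}d_q(u)
+\sum_{p\xrightarrow{[E]}q}d_{i(E)}(u)\,d_q(u)
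+\sum_{p\xrightarrow{a}q}\sum_vA_a(u,v)\,d_q(v).
\end{equation}
Once the earlier components are solved, these equations are linear. Their matrix depends continuously on the weights and is nilpotent when all weights are $0$. So, for any bound on the number of nodes, there is $\delta>0$ with the following property. For real weights of absolute value below $\delta$, the equations have exactly one solution, and it is given by the power series.

By the proof of Proposition~\ref{prop:series}, there are $V$ and $v_0\in V$ for which the power series $d_{i(R_1\cdot\#)}(v_0)$ and $d_{i(R_2\cdot\#)}(v_0)$ differ. Take $\delta$ for the bound $|V|$. Choose positive weights below $\delta/|V|$ at which the two values differ.

Let $d(v)=(d_p(v))_p\in\mathbb{R}^n$. Choose nodes $z$ whose vectors $d(z)$ form a basis of the span of all $d(v)$, and whose determinant in this span has the largest absolute value. By Cramer's rule, $d(v)=\sum_z c(v,z)\,d(z)$ with $|c(v,z)|\le1$. Let $V'$ consist of the chosen nodes and $v_0$, and set $c(v,v_0)=0$ if $v_0$ was not chosen. Define
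\[
A'_a(u,z)=\sum_{v\in V}A_a(u,v)\,c(v,z)\qquad(u,z\in V').
\]
These weights have absolute value below $\delta$, and the restriction of $d$ to $V'$ satisfies \eqref{eq:rows} for them. Hence the two power series already differ over $V'$. They then differ at some small positive weights, and so do $\sem{R_1}$ and $\sem{R_2}$.
\end{proof}

Without intersection, inverses are easy to remove. Every pattern is a tree, and we may orient its edges away from the source and record the old direction in the label. This map on patterns is injective, and it corresponds to treating each $a^-$ as a fresh symbol. Equivalence of proper NREs thus amounts to one identity between rational functions of matrices of dimension $n+1$.

\section{Equivalence of NREs with intersection}\label{sec:main}

The preceding proof replaces a node by a linear combination of nodes. This does not preserve entrywise products, so we need a different argument. We begin with the structure of patterns.

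\medskip\noindent\textbf{Primes.}
Let $Y$ be a set of nodes of a pattern. Relate two edges if they share a node outside $Y$. The classes of the equivalence relation so generated are the \emph{$Y$-bridges}. A closed pattern is a \emph{prime} if it has exactly one $\{s\}$-bridge. Every closed pattern is a product of primes, uniquely up to order. Closed series are therefore commutative power series whose variables are the primes. A \emph{loop} is a prime consisting of one edge from $s$ to $s$. No other prime contains such an edge.

\medskip\noindent\textbf{Cores, links and strands.}
We define three kinds of open patterns by mutual induction.
\begin{itemize}
\item A \emph{core} is an intersection of one or more strands.
\item A \emph{link} is a letter or an intersection of two or more strands.
\item A \emph{strand} is a letter or a pattern $C\tau P$, where $C$ is a core, $\tau$ is closed and $P$ is a link.
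\end{itemize}

\begin{lemma}\label{lem:unique}
A core determines its multiset of strands, and a strand $C\tau P$ determines $C$, $\tau$ and $P$. If $C$ is a core and $\beta$ is closed, then $C\beta$ determines $C$ and $\beta$, and $[C\beta]$ is a prime that is not a loop.
\end{lemma}

\begin{proof}
By induction, a strand is a single $\{s,t\}$-bridge that meets both $s$ and $t$. Indeed, in $C\tau P$ the strands of $C$ and $P$ and the primes of $\tau$ all meet the node $v$ at which $\tau$ is attached. So the strands of a core are its $\{s,t\}$-bridges. In $C\beta$, the bridges that avoid $s$ form $\beta$. All bridges meet $t$, so $[C\beta]$ is a prime.

No inner node of a link separates its source from its target. Thus $v$ is the last inner node of $C\tau P$ that separates $s$ from $t$. The $\{v\}$-bridge containing $s$ is $C$, the one containing $t$ is $P$, and the others form $\tau$.
\end{proof}

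A prime can still be written as $[C\beta]$ in several ways. We deal with this by summing over choices of the target. For a prime $B$ that is not a loop, let
\[
U(B)=\sum_{e\text{ incident with }s}\bigl(B\text{ with its target moved to the other end of }e\bigr).
\]
This sum is nonzero, and each of its patterns $H$ satisfies $[H]=B$.

\subsection{Main proof}

The proof has three steps.
\begin{enumerate}
\item We code the expressions by polynomially many equations that follow the decomposition of Lemma~\ref{lem:unique}.
\item We show that the algebraic relations among the tests are obtained by iterating an operator on algebraic sets.
\item We parametrize the iterates by small circuits, and bound the number of iterations by a dimension argument.
\end{enumerate}

\medskip\noindent\textbf{Coding expressions as equations.}
A \emph{test program} is a list $X=(X_1,\dots,X_m)$ of closed series, each of which has one of two forms:
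\begin{itemize}
\item[(T1)] $X_i$ is $0$, $1$, $X_j+X_k$, $X_jX_k$ or $1/(1-X_j)$, with $j,k<i$. In the last case $X_j$ has no constant term.
\item[(T2)] $X_i=\sum_B b_{i,B}(X_1,\dots,X_{i-1})\,B$, where $B$ ranges over the primes and each $b_{i,B}$ is a polynomial.
\end{itemize}

The tests at the two ends of an open series cannot be separated from it cheaply: multiplying out $\bigcap_j(a+[b_j]c_j)$ gives exponentially many terms. We therefore keep them as variables. Let $x$ and $y$ be $m$-tuples of variables, standing for $X$ at the source and at the target. A \emph{symbolic series} is a formal sum
\[
f=\sum_{C\text{ core}}f_C(x,y)\,C
\]
with polynomial coefficients. We regard cores as monomials in the strands, so that the product $fg$ corresponds to intersection.

Substituting $X$ for $y$, attached at the target, gives a series $\widehat f$ of patterns $C\beta$ with coefficients in $\CC[x]$. Substituting $X$ also for $x$, attached at the source, gives an ordinary series $\val(f)$. If all cores of $h$ are links, let $g\bullet h$ be the symbolic series whose coefficient at the strand $C\tau P$ is the coefficient of $\tau$ in $g_C(x,X)\,h_P(X,y)$. Its other coefficients are $0$. Then
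\begin{equation}\label{eq:hat}
\widehat{x_jg}=x_j\widehat g,\qquad
\widehat{y_jg}=\widehat g\cdot X_j,\qquad
\widehat{gh}=\widehat g\cap\widehat h,\qquad
\widehat{g\bullet h}=\widehat g\cdot\val(h).
\end{equation}

A \emph{core program} is a list of symbolic series, each defined in one of two ways:
\begin{itemize}
\item[(C1)] as a letter, or as $g\bullet h$, where $g,h$ occur anywhere in the list and $h$ is defined as a letter or a product;
\item[(C2)] as $0$, $g+h$, $gh$, $x_jg$ or $y_jg$, where $g,h$ occur earlier.
\end{itemize}
These equations have a unique solution, by induction on the number of edges of a core and then on the position in the list.

\begin{lemma}\label{lem:code}
There are a test program containing $\ser{[R_1\cdot\#]}$ and $\ser{[R_2\cdot\#]}$, and a core program, with the following property. Each entry $X_i$ of form (T2) is either a single loop, or has $b_{i,B}=0$ for all loops $B$ and comes with a member $r_i$ of the core program such that
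\begin{equation}\label{eq:root}
\widehat{r_i}=\sum_B b_{i,B}(x)\,U(B).
\end{equation}
The instructions (T1), (C1) and (C2), the loops, and the positions of the $r_i$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
\emph{The test program.} Take the automaton of Section~\ref{sec:aut}. Write $M=T+L$ and $W=Z+I$, where $T,Z$ collect the closed patterns and $L,I$ the open ones. Put $\lp(H)=H\cap1$, and define $D=[W]$ and $J=\lp(I)$ entry by entry. A subscript $E$ stands for the pair $i(E),f(E)$.

A transition labelled $\eps$ or $[E]$ has $L_{uv}=0$, and $T_{uv}$ is $1$ or $D_E$, respectively. A transition labelled by a letter $a$ has $T_{uv}=0$ and $L_{uv}=a$. A transition labelled $E\cap F$ has
\[
T_{uv}=Z_EZ_F+Z_EJ_F+J_EZ_F,\qquad L_{uv}=I_E\cap I_F,\qquad \lp(L_{uv})=J_EJ_F .
\]
A concatenation is closed exactly when all its factors are. Hence $Z=\sum_kT^k$. Splitting at the last or the first open factor gives
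\begin{equation}\label{eq:open}
I=ZLZ+ILZ=ZLZ+ZLI .
\end{equation}
Since $[HK]=[H[K]]$ and $\lp(HK)=[H\cap K^-]$, it follows that
\begin{align*}
D_{pq}&=Z_{pq}+\sum_{u,v}Z_{pu}\,[L_{uv}D_{vq}],\\
J_{pq}&=\sum_{u,v}\bigl(Z_{pu}\lp(L_{uv})+[I_{pu}\cap L_{uv}^-]\bigr)Z_{vq}.
\end{align*}
Here and below, $(u,v)$ ranges over the transitions of the component that carry a letter or an intersection.

The list $X$ begins with the loops. For each component in order, it continues with the entries of $T$ and $\lp(L)$, then those of $Z$, then the series
\begin{equation}\label{eq:primes}
[L_{uv}D_{vq}]\qquad\text{and}\qquad[I_{pu}\cap L_{uv}^-],
\end{equation}
and finally the entries of $D$ and $J$. All intermediate results are included. We compute $Z$ from $T$ by Kleene's cubic state elimination. Each series that it stars is a sum over cycles, and so has no constant term. Thus all entries except the loops and \eqref{eq:primes} have form (T1). The two required series are $D_{R_1\cdot\#}$ and $D_{R_2\cdot\#}$.

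\emph{The core program.} We index variables by the entries of $X$ that they stand for. Let $\bL_{uv}$ be $a$ or $\bI_E\bI_F$, according to the label of the transition, and let
\[
\bI_{pq}=\sum_{u,v}\bigl(x_{Z_{pu}}\bL_{uv}+\bI_{pu}\bullet\bL_{uv}\bigr)\,y_{Z_{vq}}.
\]
This is a core program: list the members of form (C1) first, and then proceed by components. By \eqref{eq:hat}, \eqref{eq:open} and induction on the number of edges and on components, $\val(\bI)=I$ and $\val(\bL)=L$.

Add a second copy of these equations for the reversed transitions, with inverse letters and with $Z$ transposed. By the second form of \eqref{eq:open}, this copy defines the converse series. So every right factor $h$ of a $\bullet$ has a partner $h^-$ in the list, again a letter or a product, with $\val(h^-)=\val(h)^-$.

Add also the members $y_{D_{vq}}\bI_E$, for the transitions $(u,v)$ labelled $E\cap F$. Each entry $X_i$ in \eqref{eq:primes} now equals $[\val(f)]$, where either $f=y_ja$ for a letter $a$, or $f=g_0h_0$ for members $g_0,h_0$. Define the $b_{i,B}$ by $[\widehat f\,]=\sum_Bb_{i,B}(x)B$. By Lemma~\ref{lem:unique}, only primes other than loops occur here. The only $x$-variables in $f$ stand for entries of $Z$ in the current or an earlier component, and these precede $X_i$. Hence $X_i$ has form (T2).

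\emph{Moving the target.} If $f=y_ja$, we add $r_i=f$. If $f=g_0h_0$, we use reverse differentiation. For each member $e$ of the program built in the previous step, introduce a new member $o_e$, defined as the sum of the terms that $e$ receives below. Initially $g_0$ receives $h_0$, and $h_0$ receives $g_0$. In addition:
\begin{itemize}
\item if $e=g+h$, then $g$ and $h$ each receive $o_e$;
\item if $e=x_jg$ or $e=y_jg$, then $g$ receives $x_jo_e$ or $y_jo_e$, respectively;
\item if $e=gh$, then $g$ receives $o_eh$ and $h$ receives $o_eg$;
\item if $e=g\bullet h$, then $g$ receives $o_e\bullet h^-$.
\end{itemize}
Appending the new $\bullet$-terms, and then the $o_e$ in reverse order, gives a core program. Let $r_i$ be the sum of the products $e\,o_e$ over the members $e$ defined as letters.

To verify \eqref{eq:root}, let $H,K$ be patterns of the form $C\beta$. Let $U(H,K)$ be the part of the sum $U([H\cap K])$ that comes from edges of $H$, and extend this bilinearly. Directly from the definition,
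\begin{align*}
U([H\cap K])&=U(H,K)+U(K,H), & U(H\cap H',K)&=U(H,K\cap H')+U(H',K\cap H),\\
U(a,K)&=a\cap K, & U(H\cdot H'',K)&=U(H,K\cdot (H'')^-),
\end{align*}
where $H''$ may be open or closed. Now compute $\sum_eU(\widehat e,\widehat{o_e})$ in two ways. Expanding each $o_e$ gives one summand $U(\widehat g,\widehat k)$ for every term $k$ received by a member $g$. Expanding each $e$ instead, by \eqref{eq:hat} and these identities, gives $\widehat{r_i}$ plus the same summands, except for the two initial ones. Cancelling the common summands leaves
\[
\widehat{r_i}=U(\widehat{g_0},\widehat{h_0})+U(\widehat{h_0},\widehat{g_0})=U([\widehat f\,]),
\]
which is \eqref{eq:root}. We do this separately for each $i$, always starting from the same program, so the total size is polynomial.
\end{proof}

\medskip\noindent\textbf{Algebraic relations among tests.}
Fix the programs of Lemma~\ref{lem:code}. After padding with dummy entries, we may assume that the core program has exactly $m$ members $e_1,\dots,e_m$ of form (C1). These are linear forms in the strands. For a strand $\sigma$, let $w_\sigma\in\CC[x,y]^m$ list its coefficients in $e_1,\dots,e_m$. For a prime $B$, let $b_B\in\CC[x]^m$ list the $b_{i,B}$, with $0$ at the positions of form (T1). For letters and loops, these are known vectors of zeros and ones.

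The instructions (C2) express every member $f$ as $\pi_f(x,y,e_1,\dots,e_m)$, where $\pi_f$ is a polynomial given by a circuit of polynomial size. For $u,v\in\CC[x,y]^m$ and $z\in\CC^m$, define $u\star_zv\in\CC[x,y]^m$ and $\rho_z(u)\in\CC[x]^m$ by
\begin{align*}
(u\star_zv)_j&=\pi_g\bigl(x,z,u(x,z)\bigr)\,\pi_h\bigl(z,y,v(z,y)\bigr)&&\text{if }e_j=g\bullet h,\\
\rho_z(u)_i&=\pi_{r_i}\bigl(x,z,u(x,z)\bigr)&&\text{if }r_i\text{ is defined}.
\end{align*}
All other entries are $0$. For $\Gamma\subseteq\CC^m$ we define two complex vector spaces.
\begin{itemize}
\item $\cV(\Gamma)$ is the least space that contains $w_a$ for every letter $a$ and is closed under $\star_z$ for all $z\in\Gamma$.
\item $\cB(\Gamma)$ is spanned by the $b_B$ for loops $B$, and by the $\rho_z(u)$ for $z\in\Gamma$ and $u\in\cV(\Gamma)$.
\end{itemize}

For $b\in\CC[x]^m$, let $\run(b)\in\CC^m$ be the result of executing the test program on numbers, with (T2) replaced by $x_i:=b_i(x_1,\dots,x_{i-1},0,\dots,0)$. It is undefined if a division by zero occurs. The point $\run(0)$ is defined, and lists the constant terms of $X$.

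Topological terms below refer to the Zariski topology. We use three standard facts about irreducible algebraic sets over $\mathbb{C}$. Their products are irreducible, their nonempty open subsets are dense, and a strict inclusion between two of them increases the dimension.

For $k\in\mathbb{N}\cup\{\infty\}$, let $\Delta_k$ be the closure of the set of points $\run(b)$, where $b$ is a finite linear combination of the $b_B$ for primes $B$ with at most $k$ edges. Let $X^{\le k}$ result from $X$ by setting all larger primes to $0$. For every polynomial $p$,
\begin{equation}\label{eq:vanish}
p\text{ vanishes on }\Delta_k\quad\Longleftrightarrow\quad p(X^{\le k})=0 .
\end{equation}
Indeed, for finite $k$ the program makes $X^{\le k}$ a tuple of rational functions of finitely many primes. On a dense open set of assignments $B\mapsto\xi_B$, its value is $\run(\sum_B\xi_Bb_B)$. The case $k=\infty$ follows by taking all finite $k$. It thus suffices to decide whether two coordinates agree on $\Delta_\infty$.

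\begin{lemma}\label{lem:step}
The space $\cB(\Delta_\infty)$ is contained in the span of all the $b_B$. If a prime $B$ has at most $k+1$ edges, then $b_B\in\cB(\Delta_k)$.
\end{lemma}

\begin{proof}
Let $p(z)$ be a polynomial with coefficients in a complex vector space. Applying \eqref{eq:vanish} to $\lambda\circ p$ for every linear form $\lambda$ shows that
\begin{equation}\label{eq:span}
\text{the values of $p$ on $\Delta_k$ and the coefficients of $p(X^{\le k})$ have the same span.}
\end{equation}

Let $\varphi$ and $\psi$ be finitely supported assignments of numbers to strands. Put $w_\varphi=\sum_\sigma\varphi(\sigma)w_\sigma$, and let $\varphi^C$ be the value of the monomial $C$. Substituting $\varphi$ in a member $f$ gives the finite sum $\pi_f(x,y,w_\varphi)=\sum_C\varphi^Cf_C(x,y)$. Therefore
\begin{equation}\label{eq:expand}
w_\varphi\star_zw_\psi=\sum_{C,P}\varphi^C\psi^P\,p_{C,P}(x,z,y),\qquad
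\rho_z(w_\varphi)=\sum_C\varphi^C\,q_C(x,z),
\end{equation}
where $p_{C,P}$ has the entries $g_C(x,z)\,h_P(z,y)$ and $q_C$ has the entries $(r_i)_C(x,z)$.

By the definition of $\bullet$, the coefficient of $\tau$ in $p_{C,P}(x,X,y)$ is $w_{C\tau P}$. By \eqref{eq:root}, the coefficient of $\beta$ in $q_C(x,X)$ is $\mu\,b_B$, where $B=[C\beta]$ and $\mu$ is the multiplicity of $C\beta$ in $U(B)$. So \eqref{eq:span} and \eqref{eq:expand} show that, for $z\in\Delta_\infty$, the span of the $w_\sigma$ is closed under $\star_z$ and is mapped by $\rho_z$ into the span of the $b_B$. This proves the first claim.

For the second, we show by induction that $w_\sigma\in\cV(\Delta_k)$ for every strand $\sigma$ with at most $k+1$ edges. This is clear for letters. For $\sigma=C\tau P$, let $\varphi$ and $\psi$ vary over the assignments supported on the strands of $C$ and of $P$. Distinct monomials are linearly independent functions, so \eqref{eq:expand} gives $p_{C,P}(x,z,y)\in\cV(\Delta_k)$ for every $z\in\Delta_k$. Since $\tau$ has at most $k$ edges, \eqref{eq:span} gives $w_\sigma\in\cV(\Delta_k)$.

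Now let $B$ have at most $k+1$ edges. We may assume that it is not a loop and that $b_B\ne0$. A pattern of $U(B)$ occurs in no other $U(B')$, so by \eqref{eq:root} it occurs in some $\widehat{r_i}$. It therefore has the form $C\beta$, with $\mu>0$ and with at most $k$ edges in $\beta$. The same argument, applied to $q_C$, gives $\mu\,b_B\in\cB(\Delta_k)$.
\end{proof}

Let $\Gamma_0=\{\run(0)\}$, and let $\Gamma_{d+1}$ be the closure of $\run(\cB(\Gamma_d))$. The operator $\cB$ is monotone, and $\Gamma_0\subseteq\Gamma_1$. Induction and Lemma~\ref{lem:step} give
\begin{equation}\label{eq:chain}
\Delta_d\subseteq\Gamma_d\subseteq\Gamma_{d+1}\subseteq\Delta_\infty\qquad(d\ge0).
\end{equation}
By the same lemma, every $b\in\cB(\Gamma_d)$ is \emph{triangular}, meaning that $b_i$ depends only on $x_1,\dots,x_{i-1}$.

\medskip\noindent\textbf{Sampling the spaces.}
The space $\cB(\Gamma)$ can have very large dimension, but its values at one point form a subspace of $\CC^m$. We span this subspace by a short list, built as follows.
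\begin{itemize}
\item $\Lambda_0$ consists of the vectors $w_a$.
\item For $h<2m$, the list $\Lambda_{h+1}$ consists of $\Lambda_0$ and $m$ vectors $u\star_zv$. Each has its own point $z\in\Gamma$ and its own linear combinations $u,v$ of $\Lambda_h$.
\item $\Lambda$ consists of the $b_B$ for loops $B$ and $m$ vectors $\rho_z(u)$. Each has its own point $z\in\Gamma$ and its own linear combination $u$ of $\Lambda_{2m}$.
\end{itemize}
The parameters of this construction are $N=(2m+1)m$ points of $\Gamma$ and polynomially many scalars. For all parameters, $\Lambda\subseteq\cB(\Gamma)$. For a set $S$ of polynomial vectors, we write $S(p)$ for the set of their values at $p$.

\begin{lemma}\label{lem:sample}
Let $\Gamma$ be an irreducible algebraic set, and let $p\in\CC^m$. For a nonempty open set of parameters, $\Lambda(p)$ spans $\cB(\Gamma)(p)$.
\end{lemma}

\begin{proof}
Let $\cV_0$ be the span of the $w_a$. Let $\cV_{h+1}$ be spanned by $\cV_0$ and all $u\star_zv$ with $u,v\in\cV_h$ and $z\in\Gamma$. These spaces increase, their union is $\cV(\Gamma)$, and $\Lambda_h\subseteq\cV_h$. Note that $(u\star_zv)(q,q')$ depends on $u$ and $v$ only through $u(q,z)$ and $v(z,q')$.

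\emph{Height $2m$ suffices.} Let $\alpha_h$ be the maximum dimension of $\cV_h(q,q')$ on $\Gamma^2$, and let $\alpha'_h$ be its maximum on $\{p\}\times\Gamma$. Both sequences are nondecreasing and bounded by $m$. So there is $h\le2m$ with $\alpha_h=\alpha_{h+1}$ and $\alpha'_h=\alpha'_{h+1}$.

Let $\Omega\subseteq\Gamma^2$ be the nonempty open set on which $\cV_h$ has dimension $\alpha_h$. Let $\Omega'$ consist of the $q'\in\Gamma$ such that $\dim\cV_h(p,q')=\alpha'_h$ and $(z,q')\in\Omega$ for some $z$. Each of these two conditions defines a nonempty open set, so $\Omega'$ is open and dense. Call the pairs in $\Omega\cup(\{p\}\times\Omega')$ \emph{good}. At good pairs, $\cV_{h+1}$ and $\cV_h$ have the same values.

If $(q,q')$ is good, then the set of $z\in\Gamma$ with $(q,z)$ good contains a nonempty open set, and so does the set of $z$ with $(z,q')$ good. Thus both pairs are good for a dense set of $z$. Suppose that $\cV_k$ and $\cV_h$ have the same values at all good pairs, and let $u,v\in\cV_k$. For $z$ in this dense set,
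\[
(u\star_zv)(q,q')\in\cV_{h+1}(q,q')=\cV_h(q,q').
\]
The left side is polynomial in $z$, so the same holds for all $z\in\Gamma$. Induction on $k$ now gives $\cV(\Gamma)(p,z)=\cV_{2m}(p,z)$ for every $z\in\Omega'$.

For fixed $u$, the vector $\rho_z(u)(p)$ is also polynomial in $z$. Restricting $z$ to $\Omega'$ therefore does not change its span. Hence $\cB(\Gamma)(p)$ is spanned by the loop vectors and the $\rho_z(u)(p)$ with $z\in\Gamma$ and $u\in\cV_{2m}$.

\emph{Taking $m$ samples at each height suffices.} We claim that for every $h\le2m$ and every pair $(q,q')$ of points of $\CC^m$, the list $\Lambda_h(q,q')$ spans $\cV_h(q,q')$ for a nonempty open set of parameters. Spanning is an open condition, so one successful choice is enough. The case $h=0$ is clear.

For $h+1$, choose $m$ vectors $u_j\star_{z_j}v_j$, with $u_j,v_j\in\cV_h$, whose values span $\cV_{h+1}(q,q')$ together with $\Lambda_0$. The parameter space is irreducible. By induction, one choice of parameters for $\Lambda_h$ therefore succeeds at all the pairs $(q,z_j)$ and $(z_j,q')$. Then linear combinations of $\Lambda_h$ reproduce the values $u_j(q,z_j)$ and $v_j(z_j,q')$. This proves the claim.

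Finally, choose $m$ vectors $\rho_{z_j}(u_j)$, with $u_j\in\cV_{2m}$, whose values span $\cB(\Gamma)(p)$ together with the loop vectors. Apply the claim in the same way to the pairs $(p,z_j)$.
\end{proof}

\medskip\noindent\textbf{Construction of the circuit.}
We now allow circuits to divide. The \emph{image} of a circuit is the set of its outputs on the complex inputs that cause no division by zero.

\begin{lemma}\label{lem:circuit}
In time polynomial in $d$ and the input size, one can construct a circuit whose image is a dense subset of $\Gamma_d^{\,N}$. Moreover, $\Gamma_d$ is irreducible.
\end{lemma}

\begin{proof}
Irreducibility follows from the first statement, since $\Gamma_d$ is then the closure of the image of a nonempty open subset of an affine space. For $d=0$, output $N$ copies of $\run(0)$.

Given the circuit for $d$, use its outputs as the $N$ points in the construction of $\Lambda$, and use new inputs for the scalars. With further new inputs as coefficients, form $N$ linear combinations $c^1,\dots,c^N$ of $\Lambda$. Output $\run(c^1),\dots,\run(c^N)$.

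We never expand these polynomial vectors. To evaluate $\Lambda$ at a point $p$, we tabulate the lists $\Lambda_h$, in order of $h$, at all pairs drawn from $p$ and the $N$ points. Each table is obtained from the previous one by linear combinations and the circuits $\pi_f$. This takes polynomially many gates, and the $N$ runs need at most $mN$ such evaluations. The circuit for $d$ is used only once, so each level adds polynomially many gates.

The outputs lie in $\Gamma_{d+1}$, because $c^j\in\cB(\Gamma_d)$. For density, take any points $p^j=\run(b^j)$ with $b^j\in\cB(\Gamma_d)$, for $1\le j\le N$. By Lemma~\ref{lem:sample} and irreducibility, there is a nonempty open set of parameters for which $\Lambda(p^j)$ spans $\cB(\Gamma_d)(p^j)$ for every $j$. The previous circuit has dense image, so some input realizes parameters in this set. Choose the remaining coefficients so that $c^j(p^j)=b^j(p^j)$. Both vectors are triangular, so induction on the coordinates gives $\run(c^j)=p^j$, with no division by zero. The image thus contains $\run(\cB(\Gamma_d))^N$, which is dense in $\Gamma_{d+1}^{\,N}$.
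\end{proof}

The sets $\Gamma_d$ form an increasing chain of irreducible algebraic subsets of $\CC^m$. Hence $\Gamma_d=\Gamma_{d+1}$ for some $d\le m$. Each set determines the next, so the chain is constant from there on. By \eqref{eq:chain}, $\Gamma_m$ contains every $\Delta_k$ with $k$ finite. The closure of their union is $\Delta_\infty$, and therefore
\begin{equation}\label{eq:limit}
\Gamma_m=\Delta_\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The reduction to ACIT proceeds as follows.
\begin{enumerate}
\item Build the automaton of Section~\ref{sec:aut} and the programs of Lemma~\ref{lem:code}. Let $X_i$ and $X_j$ be the series of $[R_1\cdot\#]$ and $[R_2\cdot\#]$.
\item Build the circuit of Lemma~\ref{lem:circuit} for $d=m$. Take the difference of the coordinates $i$ and $j$ of its first output point.
\item Remove the divisions by keeping a numerator and a denominator for every gate. Output the circuit for the final numerator.
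\end{enumerate}
Each step takes polynomial time. The denominators are nonzero polynomials, because some input causes no division by zero. By Lemma~\ref{lem:circuit} and \eqref{eq:limit}, the final numerator is zero if and only if $x_i-x_j$ vanishes on $\Delta_\infty$. By \eqref{eq:vanish}, this means that $X_i=X_j$, that is, $\ser{R_1}=\ser{R_2}$. By Proposition~\ref{prop:series}, this holds exactly when $R_1$ and $R_2$ are equivalent. The reduction in the other direction is Proposition~\ref{prop:hard}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABKM} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.}, 38(5), 2009.
\bibitem{BS} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theor. Comput. Sci.}, 22, 1983.
\bibitem{BGVW} R. Brijder, F. Geerts, J. Van den Bussche, and T. Weerwag. On the expressive power of query languages for matrices. In \emph{ICDT}, 2018. arXiv:1709.08359.
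\bibitem{BP} P. Brunet and D. Pous. Petri automata for Kleene allegories. In \emph{LICS}, 2015.
\bibitem{CS} M. \v{C}ern\'y and T. Seppelt. Homomorphism indistinguishability, multiplicity automata equivalence, and polynomial identity testing. arXiv:2512.13058, 2025.
\bibitem{CV} S. Chaudhuri and M. Y. Vardi. Optimization of real conjunctive queries. In \emph{PODS}, 1993.
\bibitem{CP} E. Cosme-Ll\'opez and D. Pous. $K_4$-free graphs as a free algebra. In \emph{MFCS}, 2017.
\bibitem{Gre} T. J. Green. Containment of conjunctive queries on annotated relations. In \emph{ICDT}, 2009.
\bibitem{GKT} T. J. Green, G. Karvounarakis, and V. Tannen. Provenance semirings. In \emph{PODS}, 2007.
\bibitem{GN} S. Gulwani and G. C. Necula. Global value numbering using random interpretation. In \emph{POPL}, 2004.
\bibitem{IM} O. H. Ibarra and S. Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. \emph{J. ACM}, 30(1), 1983.
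\bibitem{KMOWW} S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter, and J. Worrell. On the complexity of equivalence and minimisation for $\mathbb{Q}$-weighted automata. \emph{Log. Methods Comput. Sci.}, 9(1), 2013. arXiv:1302.2818.
\bibitem{Lov} L. Lov\'asz. Operations with structures. \emph{Acta Math. Acad. Sci. Hungar.}, 18, 1967.
\bibitem{MW} I. Maru\v{s}i\'c and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{Nak17} Y. Nakamura. Partial derivatives on graphs for Kleene allegories. In \emph{LICS}, 2017.
\bibitem{Nak25} Y. Nakamura. The equational theory of relational Kleene algebra with graph loop is PSPACE-complete. arXiv:2512.22930, 2025.
\bibitem{PAG} J. P\'erez, M. Arenas, and C. Gutierrez. nSPARQL: A navigational language for RDF. \emph{J. Web Semant.}, 8(4), 2010.
\bibitem{Reu} J. L. Reutter. Containment of nested regular expressions. arXiv:1304.2637, 2013.
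\bibitem{Sch} M. P. Sch\"utzenberger. On the definition of a family of automata. \emph{Inform. Control}, 4, 1961.
\bibitem{Sei} H. Seidl. Deciding equivalence of finite tree automata. \emph{SIAM J. Comput.}, 19(3), 1990.
\bibitem{SMK} H. Seidl, S. Maneth, and G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. \emph{J. ACM}, 65(4), 2018.
\bibitem{Tho} K. Thompson. Regular expression search algorithm. \emph{Commun. ACM}, 11(6), 1968.
\bibitem{Tze} W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM J. Comput.}, 21(2), 1992.
\end{thebibliography}

\end{document}
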